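# Regret Exponents of SGD-based Action Elimination with Valid Confidence Radii: 2/3, 3/5 or 1/2, According to Link and Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Wang and Yang proposed to solve nonlinear bandit problems by sampling uniformly from the surviving actions, running averaged stochastic gradient descent (SGD), and eliminating actions whose estimates are low. We determine the worst-case regret exponent of this method for every smooth increasing link and every smooth proper loss. We assume Bernoulli rewards, a bounded number of actions, a sufficiently large constant bound on the parameter, bounded step sizes and scores, and valid confidence radii. For each link, exactly one loss up to scaling, which we call balanced, has exponent below 2/3. Its exponent is 1/2 if the link is a Möbius map and 3/5 otherwise. The lower bounds use three actions and allow adaptive step sizes, batch sizes, averaging and regularization. The 3/5 lower bound also requires a slowly varying schedule, such as any monotone one with a fixed batch size. For the logistic link, the balanced loss is the exponential loss of boosting, so SGD on that loss is polynomially better than SGD on the likelihood.**

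## I. Introduction

SGD is attractive in bandit problems because an update costs $O(d)$ operations in dimension $d$. Dong, Wang and Yang [1] combine it with action elimination and state a regret bound of $O(d\sqrt{n\log(n/\delta)})$ over $n$ plays for general parametric rewards. Their argument is that uniform sampling gives unbiased gradients, so that the averaged iterate has a confidence radius of order $t^{-1/2}$.

Unbiased gradients, however, do not give unbiased iterates when the model is nonlinear. The following heuristic suggests the cost. A step size $\eta$ leaves a bias of order $\eta^k$, where usually $k=1$. A direction in which the actions have width $\epsilon$ is learned only if $\eta\epsilon^2n\gtrsim1$. The two requirements conflict below $\epsilon\approx n^{-k/(2k+1)}$. Since $k$ depends on the loss, and the designer chooses the loss, we ask how far the method can be improved by choosing both the loss and the tuning.

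Under the assumptions of Sections II and III, our contributions are the following.

1) **The best loss.** For a link $\varphi$, let SGD follow the gradient $\psi(u)(\varphi(u)-y)x$, where $u$ is the current score. Among algorithms with valid radii, the regret exponent is $2/3$ unless $\psi\propto(\varphi')^{-1/2}$.
2) **The limit of the best loss.** With this $\psi$ and a slowly varying schedule, the exponent is exactly $3/5$ for every link that is not a Möbius map. For Möbius links it is $1/2$.
3) **Arbitrary thresholds.** For logistic rewards with known offsets and a label-symmetric loss, we prove lower bounds of $n^{4/7}$ and $n^{6/11}$ that need no validity assumption. The second concerns the balanced loss with a slowly varying schedule.

### A. Related Work

Generalized linear bandits admit regret $\tilde O(\sqrt n)$ by methods that maintain matrices [2], [3]. The SGD methods of [4], [5] reach this rate under eigenvalue conditions on the contexts. Our lower bounds concern a family of algorithms on ill-conditioned action sets, and do not apply to all learners.

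The closest results are in stochastic approximation. Without any condition on the Hessian, averaged SGD has excess risk $O(1/n)$ for least squares [6] and $O(n^{-1/2})$ for logistic regression [7]. Bach and Moulines [6] observe that a constant step size is biased for the logistic loss. They recover $O(1/n)$, under kurtosis conditions, by a Newton-type correction. For strongly convex problems, [8] expands the bias in the step size and reduces it by extrapolation, and [9] gives lower bounds for normal approximation of the averaged iterate. Momentum for generalized linear prediction is studied in [10]. Newton corrections, extrapolation and momentum all lie outside our family. Table I summarizes the regret bounds.

Several ideas below have earlier sources. Noise-induced drift along flat directions is known from work on implicit regularization [11], [12]. We use the perturbed Lyapunov method [13] and the linearization of [14]. Proper losses are treated in [15], and the relation between the exponential and logistic losses in [16]. The factor $(\varphi')^{-1/2}$ is the one that turns Newton's method into Halley's [17].

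**TABLE I.** Dependence of regret on $n$, up to logarithms.

| Paper | Method | Conditions | Regret |
|---|---|---|---|
| [2], [3] | Matrix-based | No eigenvalue condition for the $\sqrt n$ rate of [3] | $\sqrt n$ |
| [4], [5] | SGD | Eigenvalue conditions | $\sqrt n$ |
| [1] | SGD elimination | Strongly convex sample losses; proof sketch | $\sqrt n$ |
| Theorems 1, 2 | SGD elimination, valid radii | Unbalanced loss | $n^{2/3}$, tight |
| Theorems 1, 2 | Same | Balanced loss, non-Möbius link, slow schedule | $n^{3/5}$, tight |
| Theorem 2 | Same | Balanced loss, Möbius link | $\sqrt n$ |

## II. Preliminaries

Fix a smooth ($C^\infty$) link $\varphi:\mathbb R\to\mathbb R$ with $\varphi'>0$. Fix also a compact interval $I$ with nonempty interior such that $\varphi(I)\subset(0,1)$.

An instance consists of a set $\mathcal D$ of at most $K$ vectors in the unit ball of $\mathbb R^d$, known offsets $o_x\in[-1,1]$, and an unknown $\theta_\star$ with $\|\theta_\star\|\le S$. The score and the mean reward are
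$$u(\theta,x)=o_x+\theta^\top x,\qquad r(\theta,x)=\varphi(u(\theta,x)).$$
We require $u(\theta_\star,x)\in I$ for all $x\in\mathcal D$. Playing $x$ returns an independent Bernoulli reward with mean $r(\theta_\star,x)$. The regret is $\mathrm{Reg}(n)=\sum_{i\le n}[\max_xr(\theta_\star,x)-r(\theta_\star,x_i)]$.

**Assumption 1** (Proper loss)**.** *The loss $\ell(u,y)$ is smooth in $u\in\mathbb R$. Put $g=\partial_u\ell$. For $u\in I$, let $G_u(s)=\mathbb E\,g(u+s,y)$ with $y\sim\mathrm{Bernoulli}(\varphi(u))$. Then $G_u'(0)>0$, and $sG_u(s)>0$ for all $s\ne0$.*

This assumption is in force throughout. By compactness, $sG_u(s)$ is comparable to $s^2$ for $u\in I$ and bounded $s$. Since $G_u(0)=0$, on $I$ we have
$$g(u,y)=\psi(u)(\varphi(u)-y),\qquad G_u''(0)=\frac{(\psi^2\varphi')'(u)}{\psi(u)},\tag{1}$$
where $\psi(u)=g(u,0)-g(u,1)>0$. Conversely, every smooth positive $\psi$ on $\mathbb R$ defines a proper loss. The weight $\psi$ determines the loss on $I$ up to terms that do not affect gradients.

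We call the loss *balanced* if $\psi^2\varphi'$ is constant on $I$. We call the link *Möbius* if it is a ratio of two affine functions on $I$. Each pair of link and loss has one of three types.

| Type | Definition | $k$ | $\chi=k/(2k+1)$ |
|---|---|---|---|
| I | Loss not balanced | 1 | 1/3 |
| II | Loss balanced, link not Möbius | 2 | 2/5 |
| III | Loss balanced, link Möbius | $\infty$ | 1/2 |

In type III, $g$ is affine in $u$ on $I$. We then use that affine formula on all of $\mathbb R$, which preserves Assumption 1.

## III. Algorithm

An *SGD elimination algorithm* starts from $\theta_0=0$ and $\mathcal A_1=\mathcal D$. In round $t$ it does the following.

1. It chooses a step size $\eta_t\ge0$ and a batch size $B_t\ge1$.
2. It plays $B_t$ independent uniform actions from $\mathcal A_t$.
3. It chooses $\rho_t\in[0,1]$ and sets
$$\theta_t=\rho_t\Big(\theta_{t-1}-\frac{\eta_t}{B_t}\sum_{i\in\text{batch}}g(u(\theta_{t-1},x_i),y_i)\,x_i\Big).$$
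4. It chooses $\bar\theta_t$ in the convex hull of $\theta_0,\dots,\theta_t$, and a radius $\beta_t\in[0,\infty]$.
5. It sets $\mathcal A_{t+1}=\{x\in\mathcal A_t:\max_{x'\in\mathcal A_t}r(\bar\theta_t,x')-r(\bar\theta_t,x)\le2\beta_t\}$.

Each choice may depend on $n$, on $\mathcal D$ and on everything observed so far. The factor $\rho_t$ covers ridge penalties, projection onto centered balls, and restarts.

A run is *valid* if $|r(\bar\theta_t,x)-r(\theta_\star,x)|\le\beta_t$ for all $t$ and all $x\in\mathcal A_t$. The first step of the analysis in [1] is meant to supply this property.

**Assumption 2** (Boundedness)**.** *For constants $\bar\eta$ and $R$, we have $\eta_t\le\bar\eta$ and $|\theta_t^\top x|\le RS\max_{x'\in\mathcal D}\|x'\|$ for all $t$ and $x\in\mathcal D$.*

**Assumption 3** (Slow schedule; needed only in type II)**.** *Almost surely,*
$$\sum_t\Big(|\eta_{t+1}-\eta_t|+\Big|\frac{\eta_{t+1}}{B_{t+1}}-\frac{\eta_t}{B_t}\Big|\Big)\le n^{1/4}.$$

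For large $n$, Assumption 3 holds for every bounded monotone schedule with a fixed batch size, including that of [1].

Our upper bound uses the following member of the family.

**Algorithm 1.** Put $\Lambda=\log(n/\delta)$. In epoch $i=1,2,\dots$:

1. Set $m=2^{i-1}\lceil\Lambda^{26}\rceil$, $\eta=\Lambda^{-13}m^{2\chi-1}$ and $m_0=\lceil\Lambda^4/\eta\rceil$.
2. Reset the iterate to $0$, using one round with $\rho_t=0$.
3. Take $m_0+m$ steps of size $\eta$ with batch size one, projecting onto the ball of radius $4S$.
4. Eliminate with the average of the last $m$ iterates and the radius $\Lambda^7m^{-\chi}$. In all other rounds use $\beta_t=\infty$.

For large $n$, it satisfies Assumption 2 with $R=4$, and Assumption 3. It costs $O(d)$ operations per play and $O(Kd)$ per elimination.

## IV. Main Theory

**Theorem 1** (Lower bound)**.** *Consider a pair of type I or II, and any $\bar\eta,R>0$. There is $S_0$ such that, for every $S\ge S_0$, some $c>0$ and all sufficiently large $n$, there is an instance with $d=K=3$ and zero offsets with the following property. For every SGD elimination algorithm satisfying Assumption 2, and in type II also Assumption 3, with probability at least $1-2/n$ either the run is invalid or*
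$$\mathrm{Reg}(n)\ge c\,n^{1-\chi}.$$

**Theorem 2** (Upper bound)**.** *For a pair of any type and any $S,K$, there are $C,n_0$ such that the following holds for all $n\ge n_0$, all $\delta\in(0,1)$ and every instance, in any dimension. With probability at least $1-\delta$, the run of Algorithm 1 is valid and*
$$\mathrm{Reg}(n)\le C\big(\Lambda^7n^{1-\chi}+\Lambda^{26}\big).$$

For $K,d\ge3$, $R\ge4$ and $S\ge S_0$, the two theorems identify the exponents $2/3$ and $3/5$. The exponent $1/2$ in type III is optimal by the standard two-armed lower bound [18]. We have not optimized the powers of $\Lambda$.

The instance in Theorem 1 does not depend on the algorithm. The bound therefore holds even if the tuning is chosen with knowledge of $\theta_\star$.

**Example 1** (Logistic bandits)**.** *Let $\varphi(u)=1/(1+e^{-u})$. The log loss has $\psi=1$, and the squared loss has $\psi\propto\varphi'$. Both are of type I. The balanced weight is $\psi(u)=2\cosh(u/2)$, which gives the exponential loss $\ell(u,y)=2e^{-(2y-1)u/2}$, of type II.*

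The logistic example of [1] uses the squared loss with a ridge term. Valid radii of order $t^{-1/2}$, with a fixed batch size, would give regret $\tilde O(\sqrt n)$. By Theorem 1, such radii cannot be valid uniformly over action sets under our assumptions, whatever the ridge coefficient.

**Example 2** (Other links)**.** *For the probit link, the balanced weight is proportional to $e^{u^2/4}$, and the pair is of type II. For $\varphi(u)=u/(1+u)$ on $I\subset(0,\infty)$, the balanced loss is $\frac12(1-y)u^2-yu$, of type III. The linear link with the squared loss is also of type III.*

One might hope to escape Theorem 1 by eliminating more aggressively than valid radii allow. The next result limits this possibility.

**Theorem 3** (Arbitrary thresholds)**.** *Let $\varphi$ be logistic, let $I$ be symmetric about $0$, and let $\psi$ be even. Take $\bar\eta,R,S,n$ and an algorithm as in Theorem 1, with a possibly larger $S_0$. Among instances with $d=K=3$ and known offsets:*

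*(a) On some instance, with probability at least $1/4$, either the unique optimal action is eliminated or $\mathrm{Reg}(n)\ge cn^{1-\chi}$.*

*(b) On some instance, with probability at least $1/4$, $\mathrm{Reg}(n)\ge cn^{4/7}$ in type I and $\mathrm{Reg}(n)\ge cn^{6/11}$ in type II.*

The proofs also give a result for regression, where no action is eliminated.

**Corollary 1.** *Consider well-specified logistic regression with covariates uniform on the action set of an instance. With probability at least $1-1/n$, tail-averaged SGD on the exponential loss has excess log loss $O(n^{-4/5}\log^{13}n)$. Under the hypotheses of Theorem 1 and on its instance, with probability at least $1-1/n$, every $\bar\theta_t$ has excess log loss $\Omega(n^{-4/5})$ for the exponential loss and $\Omega(n^{-2/3})$ for each unbalanced loss.*

## V. Proofs

Constants $c,C$ may change from line to line. They never depend on $n$, $d$, $\delta$ or $\epsilon$. We take $n$ sufficiently large throughout.

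### A. Lower Bounds

**Step 1: Three nearly collinear actions.** Lemma 1 below fixes an interior point $u_\star$ of $I$, a number $L\in\{1,2\}$ and a sign $\omega$, all depending only on the link and loss. It also gives $\gamma_0\in(0,1]$, which depends in addition on $R$. Put
$$S'=|u_\star|+3,\qquad S_0=S'\max\{2,\sqrt{\bar\eta/\gamma_0}\},\qquad\varsigma=S'/S.$$
For small $\epsilon>0$, the actions are
$$x_j=\varsigma\,(1,\sqrt L\,j,\epsilon\sigma_j),\qquad\sigma_j=2-3j^2,\qquad j\in\{-1,0,1\},$$
with offsets $|o_j|\le3\epsilon$. Write $\varsigma\theta=(u_\star+a,\,b/\sqrt L,\,f)$ and $z=(a,b)$. The score of $x_j$ is then
$$u_\star+a+jb+\epsilon\sigma_jf+o_j.\tag{2}$$
The true parameter has $a=0$, $f=-2\omega$ and $b=b_\star$, where $|b_\star|\le\epsilon$. This is an instance when $\epsilon$ is small.

We will show that $f$ stays far from its true value. The only property of $\theta_0$ used is $f_0=0$. Any other fixed starting point is therefore covered by rotating the instance.

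Since $\|x_j\|\le2\varsigma$, Assumption 2 gives $|\theta_t^\top x_j|\le2RS'$. Also $u_\star+a=\frac13\sum_j\theta^\top x_j$ and $b=\frac12\theta^\top(x_1-x_{-1})$. Hence $z$ stays in a bounded set $\mathcal Z$ that depends only on $u_\star$ and $R$.

Consider a round in which all three actions survive. Write $B=B_t$, $\gamma=\varsigma^2\eta_t\le\gamma_0$ and $\tau=\gamma/B$. Before multiplication by $\rho_t$, the update subtracts from $(a,b,f)$ the batch average of $\gamma g\cdot(1,Lj,\epsilon\sigma_j)$. Call the result $(z',f')$.

Put $p=\varphi(u_\star)$, $q=1-p$ and $G=G_{u_\star}$. The *ideal step* is the same update of $z$ with scores $u_\star+a+jb$ and all reward means equal to $p$. For $\gamma>0$, define
$$\mathcal LV(z)=\frac{\mathbb E_{\rm ideal}V(z')-V(z)}{\gamma},\qquad D(z)=\frac{G(a+b)+G(a-b)-2G(a)}3.$$
Suppose $|f|\le1$. Then the actual scores and reward means differ from the ideal ones by $O(\epsilon)$. We can couple the two steps so that their outputs differ by $O(\gamma\epsilon)$ in expectation. Consequently, for locally Lipschitz $V$,
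$$\mathbb E[\omega f'+\epsilon V(z')]-[\omega f+\epsilon V(z)]=\epsilon\gamma\big(\omega D(z)+\mathcal LV(z)+O(\epsilon)\big).\tag{3}$$

**Step 2: A drift of fixed sign.**

**Lemma 1.** *In types I and II, one can choose $u_\star,L,\omega$, constants $\gamma_0,c_0>0$, and functions $V_{\gamma,\tau}$ such that*
$$\omega D+\mathcal LV_{\gamma,\tau}\ge c_0\tau^k\quad\text{on }\mathcal Z$$
*for all $0<\gamma\le\gamma_0$ and $B\ge1$. The function $V_{\gamma,\tau}(z)$ is bounded and jointly Lipschitz for bounded $z$ and $0\le\tau\le\gamma\le\gamma_0$. In type I it does not depend on $(\gamma,\tau)$. Under the hypotheses of Theorem 3, one can take $\omega=1$.*

*Proof.* Put $h=G'(0)$, $G_i=G^{(i)}(0)$ and $\lambda=2L/3$. For $y\sim\mathrm{Bernoulli}(p)$, write
$$\mathbb E\,g(u_\star+s,y)^2=v_0+v_1s+O(s^2),\qquad\mathbb E\,g(u_\star,y)^3=v_2.$$
Note that $v_0>0$. Use the norm $|z|^2=a^2+b^2/L$, and put $\varrho=|z|+\sqrt\tau$.

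The ideal step is $z'=z-\gamma M(z)+\xi$, where $M(z)=\mathbb E_j[G(a+jb)(1,Lj)]$. The vector $\xi$ is $\gamma$ times an average of $B$ independent, bounded, centered vectors.

*Reduction to an expansion at $z=0$.* We have $|M(z)|\le C|z|$ and
$$\langle z,M(z)\rangle=\mathbb E_j[(a+jb)G(a+jb)]\ge c|z|^2.$$
Also $\mathbb E|z'-z|^i\le C(\gamma^i|z|^i+(\gamma\tau)^{i/2})$ for $2\le i\le5$. For $e\in\{3,5\}$ and small $\gamma$, Taylor's theorem and Young's inequality therefore give
$$\mathcal L|z|^e\le-c|z|^e+C\gamma|z|^e+C\tau|z|^{e-2}+C\tau^{e/2}\le-c'|z|^e+C'\tau^{e/2}.$$
It thus suffices to find a polynomial $U$ and a constant $J>0$ with
$$\omega D+\mathcal LU\ge J\tau^k-C\varrho^{2k+1}.\tag{4}$$
Indeed, $V=U-C''|z|^{2k+1}$ with $C''$ large then satisfies $\omega D+\mathcal LV\ge J\tau^k-C\tau^{k+1/2}$. This is at least $J\tau^k/2$ when $\gamma_0$ is small.

*Type I.* By (1), we can choose $u_\star$ with $G_2\ne0$. Take $L=1$ and $\omega=\operatorname{sign}G_2$. Then $\omega D=\frac13|G_2|b^2+O(|z|^3)$. Dropping the square of the mean increment of $b$ gives
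$$\mathcal Lb^2\ge-2h\lambda b^2+\lambda v_0\tau-C\varrho^3.$$
So $U=|G_2|b^2/(6h\lambda)$ satisfies (4).

Under the hypotheses of Theorem 3, $(\psi^2\varphi')'$ is odd on $I$. We may then choose $G_2>0$.

*Type II.* Now $G_2=0$, and $D=D_3+D_4+O(|z|^5)$ with
$$D_3=\frac{G_3}3ab^2,\qquad D_4=\frac{G_4}3\Big(\frac{a^2b^2}2+\frac{b^4}{12}\Big).$$
Give $a$ and $b$ weight one and $\tau$ weight two. Let $\mathcal P_w$ be the space of polynomials in $(a,b,\tau)$ that are homogeneous of weight $w$.

The moments of $\xi$ of orders two, three and four have the forms $\gamma\tau\mu_2(z)$, $-\gamma\tau^2\mu_3(z)$ and $\gamma^2\tau^2\mu_4(z)+\gamma\tau^3\tilde\mu_4(z)$, with smooth coefficients. A moment of order $i$ thus has weight at least $i$. Since $M(0)=0$, Taylor expansion in $z$ gives, for $U\in\mathcal P_w$ with $w\in\{3,4\}$,
$$\mathcal LU=\mathcal L_0^\gamma U+\mathcal L_1^\gamma U+O(\varrho^{w+2}).$$
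Here $\mathcal L_i^\gamma:\mathcal P_w\to\mathcal P_{w+i}$ is linear and depends polynomially on $\gamma$.

To compute these maps at $\gamma=0$, note that $M(z)=(ha,h\lambda b)+O(|z|^3)$ and
$$\mu_2=\begin{pmatrix}v_0+v_1a&\lambda v_1b\\\lambda v_1b&L\lambda(v_0+v_1a)\end{pmatrix}+O(|z|^2).$$
Up to symmetry, the only entries of $\mu_3(0)$ that can be nonzero are $\mu_3^{aaa}=v_2$ and $\mu_3^{abb}=L\lambda v_2$. Hence
$$\mathcal L_0^0=-ha\,\partial_a-h\lambda b\,\partial_b+\frac{\tau v_0}2(\partial_a^2+L\lambda\partial_b^2),$$
$$\mathcal L_1^0=\frac{\tau v_1}2(a\partial_a^2+2\lambda b\,\partial_a\partial_b+L\lambda a\,\partial_b^2)-\frac{\tau^2v_2}6(\partial_a^3+3L\lambda\,\partial_a\partial_b^2).$$

The map $\mathcal L_0^0$ is triangular in the monomial basis. Its diagonal entry at $a^ib^j\tau^l$ is $-h(i+\lambda j)$. It is therefore invertible on $\mathcal P_3$. Likewise, $(U,J)\mapsto\mathcal L_0^0U-J\tau^2$ is a bijection onto $\mathcal P_4$, when $J\in\mathbb R$ and $U\in\mathcal P_4$ has no $\tau^2$ term.

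Both properties persist for small $\gamma$. So there are $U_3,U_4,J_\gamma$, smooth in $\gamma$, with
$$\mathcal L_0^\gamma U_3=-D_3,\qquad\mathcal L_0^\gamma U_4-J_\gamma\tau^2=-D_4-\mathcal L_1^\gamma U_3.$$
It follows that $D+\mathcal L(U_3+U_4)=J_\gamma\tau^2+O(\varrho^5)$. If $J_0\ne0$, then (4) holds for small $\gamma_0$ with $\omega=\operatorname{sign}J_0$ and $U=\omega(U_3+U_4)$. It remains to arrange that $J_0\ne0$.

At $\gamma=0$,
$$U_3=\frac{G_3}{3h(1+2\lambda)}\Big(ab^2+\frac{L\lambda v_0}h\tau a\Big).$$
Moreover $\mathcal L_1^0a=0$ and $\mathcal L_1^0(ab^2)=\tau\lambda v_1(2b^2+La^2)-\tau^2L\lambda v_2$.

Let $a,b$ be independent centered Gaussians with variances $\tau v_0/(2h)$ and $L\tau v_0/(2h)$. This law is stationary for $\mathcal L_0^0$, so $J_0\tau^2=\mathbb E[D_4+\mathcal L_1^0U_3]$. That is,
$$J_0=\frac{2L^2}{3+4L}\cdot\frac{G_3}{3h}\Big(\frac{3v_0v_1}{2h}-v_2\Big)+L(2+L)\frac{G_4v_0^2}{48h^2}.$$

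Rescaling the loss multiplies $J_0$ by a positive constant, so assume $\psi^2\varphi'=1$. Put $\Omega=\psi''/\psi$, which is $-\frac12$ times the Schwarzian derivative of $\varphi$. Near $0$ we have $G''(s)=\Omega(u_\star+s)G(s)$. Evaluating all functions at $u_\star$, we obtain
$$G_3=\Omega h,\quad G_4=2\Omega'h,\quad h=1/\psi,$$
$$v_0=pq\psi^2,\quad v_1=2pq\psi\psi',\quad v_2=pq(p-q)\psi^3.$$
Therefore
$$J_0=\frac{2L^2}{3(3+4L)}\,\Omega\,pq\psi^3\,(3pq\psi\psi'-p+q)+\frac{L(2+L)}{24}\,\Omega'(pq)^2\psi^5.\tag{5}$$

Suppose that $J_0=0$ for both values of $L$ and every interior $u_\star$. At $L=1,2$, the functions $L^2/(3+4L)$ and $L(2+L)$ give the linearly independent vectors $(1/7,4/11)$ and $(3,8)$. So both terms of (5) vanish identically. In particular, $\Omega$ is constant. There are two cases.

- If $\Omega=0$, then $\psi$ is affine and $\varphi'=\psi^{-2}$. The link is then Möbius, which type II excludes.
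- If $\Omega\ne0$, then $3pq\psi\psi'=p-q$ throughout the interior of $I$. Since $(pq)'=(q-p)\psi^{-2}$, this integrates to $\psi=C(pq)^{-1/3}$. Differentiating twice gives $\Omega=\frac29C^{-4}(1-pq)(pq)^{-2/3}$, which is not constant.

Both cases are contradictory, so some choice has $J_0\ne0$.

For the logistic link, $\psi=(pq)^{-1/2}$ and $\Omega=1/4$. With $L=1$, formula (5) gives $J_0=(p-q)/(84\sqrt{pq})$, which is positive for $u_\star>0$. ∎

**Step 3: The third coordinate is never learned.** Let $n_t=B_1+\dots+B_t$.

**Lemma 2.** *For each $\kappa\in(0,1/2]$ there is $c_*>0$ with the following property. Let $n^{5/6}\le m\le n$ and $\epsilon=c_*m^{-\chi}$. Under Assumption 2, and in type II also Assumption 3, with probability at least $1-1/n$ we have $\omega f_t\ge-\kappa$ for every $t$ such that $\mathcal A_t=\mathcal D$ and $n_t\le m$.*

*Proof.* Call round $t$ *active* if $\mathcal A_t=\mathcal D$, $n_t\le m$ and $|f_{t-1}|\le1$. This is decided before the batch is drawn. Put $\Phi_t(z,f)=\omega f+\epsilon V_{\gamma_t,\tau_t}(z)$. In active rounds let
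$$X_t=\Phi_t(z_t',f_t')-\Phi_t(z_{t-1},f_{t-1}),$$
and in other rounds let $X_t=0$.

Condition on the past of an active round. By (3) and Lemma 1,
$$\mathbb EX_t\ge\epsilon B\tau(c_0\tau^k-C\epsilon).$$
This is trivial if $\gamma=0$. Changing one sample changes $X_t$ by at most $C\epsilon\tau$. The bounded-differences bound on the moment generating function [19] then gives, for $\mu>0$,
$$\log\mathbb Ee^{-\mu X_t}\le B\big[-\mu\epsilon\tau(c_0\tau^k-C\epsilon)+C\mu^2\epsilon^2\tau^2\big].$$
Take $\mu=c_1\epsilon^{-1/k}$ and write $\tau=y\epsilon^{1/k}$. The right side becomes
$$B\epsilon^2\big[-c_0c_1y^{k+1}+Cc_1y+Cc_1^2y^2\big].$$
For a small constant $c_1$, this is at most $C_2B\epsilon^2$ for all $y\ge0$.

The active batches have total size at most $m$. Hence, for fixed $s<t$,
$$\mathbb P\Big(\sum_{i=s+1}^tX_i\le-\frac\kappa4\Big)\le\exp\Big(-\frac{c_1\kappa}4\epsilon^{-1/k}+C_2\epsilon^2m\Big).$$
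We have $\epsilon^2m=c_*^{1/\chi}\epsilon^{-1/k}$. For small $c_*$, the exponent is thus at most $-c_1\kappa\epsilon^{-1/k}/8$. By a union bound, with probability at least $1-1/n$, every such sum exceeds $-\kappa/4$.

Now suppose that the conclusion of the lemma first fails in round $t$. Let $s<t$ be the last index with $\omega f_s\ge-\kappa/2$. It exists because $f_0=0$. For $s<i\le t$, the relation $f_i=\rho_if_i'$ gives
$$\omega f_i'\le\omega f_i<-\kappa/2.$$
Since $|f_{s+1}'-f_s|\le C\epsilon$, we also have $|f_s|\le\kappa$. All of the rounds $s+1,\dots,t$ are therefore active.

In these rounds, multiplication by $\rho_i$ raises $\omega f$ by at least $(1-\rho_i)\kappa/2$. It changes $\epsilon V$ by at most $C\epsilon(1-\rho_i)$. So it does not decrease $\Phi_i$, and telescoping gives
$$\sum_{i=s+1}^tX_i\le\omega(f_t-f_s)+C\epsilon\big(1+n^{1/4}\mathbf 1_{\{k=2\}}\big)\le-\frac\kappa4.$$
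The term $n^{1/4}$ bounds the changes of $V_{\gamma,\tau}$ between rounds, by Assumption 3. It is negligible because $\epsilon\le c_*n^{-1/3}$ in type II. This contradicts the previous paragraph. ∎

By convexity, the same bound holds for the coordinate $\bar f$ of $\bar\theta_t$.

**Step 4: Regret.** Until the first elimination, the plays can be read from a fixed sequence of independent uniform actions. Except with probability $1/n$, each action occupies at least a quarter of its first $m$ entries. Write $\hat u_j=u(\bar\theta_t,x_j)$.

*Proof of Theorem 1.* Take $m=n$, $b_\star=0$ and zero offsets. The actions $x_1$ and $x_{-1}$ have equal means. The mean of $x_0$ differs from theirs by at least $c_3\epsilon$. It is lower if $\omega=1$ and higher if $\omega=-1$.

Work on the event of Lemma 2, and suppose that a valid run first eliminates an action in round $t$. Let $w$ be the difference between the largest and smallest estimated rewards, so that $w>2\beta_t$. By validity, an action with the largest estimate is truly better than one with the smallest. Hence $x_0$ has the smallest estimate if $\omega=1$, and the largest if $\omega=-1$.

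In either case, the two numbers $\omega(\hat u_{\pm1}-\hat u_0)$ are nonnegative. By (2), their sum is $-6\epsilon\omega\bar f\le6\kappa\epsilon$. Thus $w\le C_3\kappa\epsilon$. Validity now gives
$$c_3\epsilon\le w+2\beta_t<2w\le2C_3\kappa\epsilon.$$
The constants $c_3,C_3$ do not depend on $\kappa$, so this is false for small $\kappa$.

A valid run therefore eliminates nothing, and its regret is at least $c_3\epsilon n/4$. ∎

*Proof of Theorem 3.* Take $\omega=1$, $\kappa=1/2$, $o_0=3\epsilon$ and $o_{\pm1}=0$. The true scores are $u_\star-\epsilon$ for $x_0$ and $u_\star+2\epsilon\pm b_\star$ for $x_{\pm1}$. On the event of Lemma 2,
$$\hat u_0-\tfrac12(\hat u_1+\hat u_{-1})=3\epsilon(\bar f+1)>0.$$
So $x_0$ does not have the lowest estimate. A first elimination within $m$ plays must remove $x_1$ or $x_{-1}$.

For $j=\pm1$, let $E_j$ be the event that $x_j$ is removed within $m$ plays. Let $E_0$ be the event that nothing is removed within $m$ plays. When $b_\star=0$, one of these three events has probability at least $0.3$.

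- If it is $E_0$, the regret is at least $cm^{1-\chi}$ with probability at least $1/4$.
- If it is $E_j$ with $j\ne0$, change $b_\star$ to $jc'/\sqrt m$, where $c'$ is a small constant. The relative entropy between the two laws of the first $m$ plays is at most $Cc'^2$. By Pinsker's inequality, $E_j$ still has probability at least $1/4$. Now $x_j$ is uniquely optimal, and its removal costs at least $c(n-m)/\sqrt m$.

Taking $m=n$ proves (a). Taking $m=\lceil n^{6/7}\rceil$ in type I and $m=\lceil n^{10/11}\rceil$ in type II proves (b). ∎

### B. Upper Bound

We use the following inequality of Pinelis [20, Theorem 3.5]. If a Hilbert-space martingale starts at $0$ and its increments have norms at most $c_i$, then
$$\mathbb P\big(\max_t\|M_t\|\ge y\big)\le2\exp\Big(-\frac{y^2}{2\sum_ic_i^2}\Big).$$
We apply it $O(n)$ times per epoch, each time with failure probability at most $2e^{-4\Lambda}$.

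**Lemma 3.** *Fix an active set $\mathcal A$ and an integer $m\in[\Lambda^{26},n]$. Define $\eta$ and $m_0$ as in Algorithm 1. Run $m_0+m$ unprojected steps from $0$, and let $\bar\theta$ be the average of the last $m$ iterates. With probability at least $1-\delta/n$, all iterates have norm at most $4S$, and*
$$\max_{x\in\mathcal A}|x^\top(\bar\theta-\theta_\star)|\le C\Lambda^{13/2}m^{-\chi}.$$

*Proof.* Work in the span of $\mathcal A$, replacing $\theta_\star$ by its projection onto that span. Put
$$\Delta_t=\theta_t-\theta_\star,\quad G_x=G_{u(\theta_\star,x)},\quad h_x=G_x'(0),\quad H=\mathbb E[h_xxx^\top],\quad\tilde x=H^{-1/2}x.$$
Since $H\succeq(c/K)xx^\top$ for each $x\in\mathcal A$, we have $\|\tilde x\|\le C$. This is the only use of $K$.

**Step 1: Burn-in.** Let $F(\Delta)=\mathbb E\int_0^{x^\top\Delta}G_x(s)\,ds$. On bounded sets, $F$ has bounded first and second derivatives. Also, $F(\Delta)$ and $\langle\nabla F(\Delta),\Delta\rangle$ are both comparable to $\|H^{1/2}\Delta\|^2$.

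Up to and including the first time that $\|\Delta_t\|>2S$, we have, for $s\le t\le m_0$,
$$\|\Delta_t\|^2\le S^2-c\eta\sum_{i<t}F(\Delta_i)+M_t+C\eta^2m_0,$$
$$F(\Delta_t)\le F(\Delta_s)+M_t'-M_s'+C\eta^2m_0.$$
Here $M$ and $M'$ are stopped martingales with increments $O(\eta)$. Since $\eta^2m_0\le2\Lambda^{-9}$, both are $O(\Lambda^{-4})$ outside the failure events.

The first inequality shows that $\|\Delta_t\|\le2S$ throughout the burn-in. It also shows that $F(\Delta_s)\le C\Lambda^{-4}$ for some $s<m_0$. The second then gives $\|H^{1/2}\Delta_{m_0}\|\le C\Lambda^{-2}$. We condition on this outcome and reset the time index to zero.

**Step 2: Linearization.** Put $Z_t=H^{1/2}\Delta_t$, $A=\mathrm{Id}-\eta H$ and $\Gamma_i=\eta HA^i$. Then
$$\Delta_t=A\Delta_{t-1}-\eta H^{1/2}e_t,\qquad e_t=\xi_t+\zeta_t+N(Z_{t-1}).$$
The three terms of $e_t$ are as follows.

- The vectors $\xi_t=g(u(\theta_\star,x_t),y_t)\tilde x_t$ are independent, bounded and centered.
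- The nonlinear part is $N(Z)=\mathbb E[(G_x(\tilde x^\top Z)-h_x\tilde x^\top Z)\tilde x]$.
- The remainder $\zeta_t$ is a martingale difference.

While $\|\Delta_{t-1}\|\le3S$, we have $\|\zeta_t\|\le C\|Z_{t-1}\|$ and $\|N(Z_{t-1})\|\le C\|Z_{t-1}\|^2$. In type III, $N=0$. In type II,
$$N(Z)=Q(Z)+O(\|Z\|^4),\qquad Q(Z)=\tfrac16\mathbb E[G_x'''(0)(\tilde x^\top Z)^3\tilde x].$$

The spectral theorem gives
$$\|\Gamma_i\|\le\min\Big\{C\eta,\frac1{i+1}\Big\},\qquad\|\eta H^{1/2}A^i\|\le\sqrt{\frac\eta{i+1}}.$$
Hence the sums over $i<m$ of $\|\Gamma_i\|$, $\|\Gamma_i\|^2$ and $\|\Gamma_i\|^3$ are $O(\Lambda)$, $O(\eta)$ and $O(\eta^2)$ respectively.

Put $\nu_t=(\Lambda^4+\eta t)^{-1/2}$. By Step 1, $\|A^tZ_0\|\le C\nu_t$. Since $\nu_{s-1}^2\le\nu_t^2(t+1)/s$ for $1\le s\le t$, we also have
$$\sum_{s=1}^t\frac{\nu_{s-1}^2}{t-s+1}\le C\Lambda\nu_t^2.\tag{6}$$

Let $Y_t=-\sum_{s\le t}\Gamma_{t-s}\xi_s$. Let $T$ be the first time at which one of the following fails:
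$$\|Y_t\|\le C_0\sqrt{\eta\Lambda},\qquad\|Z_t-Y_t\|\le C_1(\nu_t+\eta\Lambda^2),\qquad\|\Delta_t\|\le3S.\tag{7}$$
We show that $T>m$ outside the failure events. For large $C_0$, the first bound holds for all $t\le m$ by Pinelis's inequality.

For $s\le T$, we have $\|Z_{s-1}\|\le C_1\nu_{s-1}+2C_0\sqrt{\eta\Lambda}$. Moreover,
$$Z_t-Y_t=A^tZ_0-\sum_{s\le t}\Gamma_{t-s}\big(\zeta_s+N(Z_{s-1})\big).$$
Apply Pinelis's inequality to the terms $\Gamma_{t-s}\zeta_s\mathbf 1_{\{s\le T\}}$, and use (6). For $t\le\min\{T,m\}$, this gives
$$\|Z_t-Y_t\|\le C\nu_t+C(C_1\sqrt\eta\,\Lambda\nu_t+\eta\Lambda)+C(C_1^2\Lambda\nu_t^2+\eta\Lambda^2),$$
with $C$ independent of $C_1$. Both $\sqrt\eta\,\Lambda$ and $\Lambda\nu_t$ are at most $1/\Lambda$. So the second bound in (7) holds with $C_1=3C$.

**Step 3: Weighted sums.** Fix $t\le m$ and deterministic matrices $W_1,\dots,W_t$, and put $w_s=\|W_s\|$. We claim that, outside the failure events and on $\{t\le T\}$,
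$$\Big\|\sum_{s\le t}W_se_s\Big\|\le C\Big(\Lambda^4\|w\|_2+\sum_{s\le t}w_s\nu_{s-1}^2+\vartheta\|w\|_1\Big).\tag{8}$$
Here $\vartheta=\eta^k\Lambda^3$ in types I and II, and $\vartheta=0$ in type III.

The terms $\xi_s+\zeta_s$ contribute $O(\sqrt\Lambda\,\|w\|_2)$, which settles type III. The bound $\|N(Z_s)\|\le C(\nu_s^2+\eta\Lambda)$ settles type I.

In type II, (7) gives, for $s<T$,
$$\|N(Z_s)-Q(Y_s)\|\le C(\nu_s^2+\eta\Lambda)(\nu_s+\eta\Lambda^2)\le C(\nu_s^2+\eta^2\Lambda^3).$$
It remains to bound $\Xi=\sum_sW_sQ(Y_{s-1})$, which is a function of the independent vectors $\xi_i$.

Third moments of independent centered variables add. Therefore
$$\|\mathbb EQ(Y_s)\|\le C\sum_i\|\Gamma_i\|^3\le C\eta^2.$$
Also, $\|Y_s\|\le C\Lambda$ always, and $Q$ is $C\Lambda^2$-Lipschitz on that ball. Changing $\xi_i$ thus changes $\Xi$ by at most $C\Lambda^2\sum_{s>i}w_s\|\Gamma_{s-1-i}\|$. By Young's convolution inequality, these bounds have $\ell_2$ norm at most $C\Lambda^3\|w\|_2$. Pinelis's inequality for the Doob martingale of $\Xi$ gives $\|\Xi-\mathbb E\Xi\|\le C\Lambda^{7/2}\|w\|_2$. This proves (8).

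We apply (8) with two choices of weights. First take $W_s=\eta H^{1/2}A^{t-s}$. Then $\|w\|_2\le C\sqrt{\eta\Lambda}$ and $\|w\|_1\le2\sqrt{\eta m}$. Also,
$$\sum_sw_s\nu_{s-1}^2\le\Lambda^{-2}\sum_{s=1}^t\frac1{\sqrt{s(t-s+1)}}\le C\Lambda^{-2}.$$
The choice of $\eta$ gives $\vartheta\sqrt{\eta m}\le\Lambda^{-2}$ and $\Lambda^4\sqrt{\eta\Lambda}\le\Lambda^{-2}$. Hence $\|\Delta_t\|\le2S+C\Lambda^{-2}\le3S$. This is the third bound in (7), so $T>m$.

Next, write
$$\frac1m\sum_{t=1}^mZ_t=\frac1m\sum_{t=1}^mA^tZ_0-\sum_{s=1}^mW_se_s,\qquad W_s=\frac{\mathrm{Id}-A^{m-s+1}}m.$$
Here $w_s\le1/m$ and $\sum_{t\le m}\nu_t\le C\sqrt{m/\eta}$. By (8), the norm of this average is at most
$$C\big((\eta m)^{-1/2}+\Lambda^4m^{-1/2}+\vartheta\big)\le C\Lambda^{13/2}m^{-\chi}.$$
Since $x^\top\Delta=\tilde x^\top H^{1/2}\Delta$ and $\|\tilde x\|\le C$, the lemma follows. ∎

**Step 4: Regret.**

*Proof of Theorem 2.* Apply Lemma 3 conditionally to each completed epoch. With probability at least $1-\delta$, the projection is inactive in all these epochs and every radius $\Lambda^7m^{-\chi}$ is valid.

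On this event, an optimal action always survives. After an epoch with parameter $m$, every survivor has gap at most $4\Lambda^7m^{-\chi}$. Since $m_0\le m$, that epoch lasts at most $3m$ plays, and the next lasts at most $6m$. Summing over the doubling values of $m$ gives $\mathrm{Reg}(n)\le C(\Lambda^{26}+\Lambda^7n^{1-\chi})$. ∎

*Proof of Corollary 1.* For bounded scores, the excess log loss is comparable to the mean squared error of the scores. The upper bound is Lemma 3 with $m=\lfloor n/2\rfloor$ and $\delta=1/2$.

For the lower bounds, Lemma 2 gives $|\bar f+2\omega|\ge3/2$. By (2), the error in $\hat u_0-\frac12(\hat u_1+\hat u_{-1})$ is then at least $4\epsilon$. So some score has error at least $2\epsilon$. ∎

## VI. Conclusion

For SGD elimination with valid radii, bounded steps and scores, and boundedly many actions, the link and the loss determine the regret exponent. No tuning of an unbalanced loss improves on $n^{2/3}$. The balanced loss reaches $n^{3/5}$ at the same cost per play. With a slow schedule, it does better only when the Schwarzian derivative of the link vanishes.

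Two questions remain open. We do not know whether rapidly oscillating step sizes, which Assumption 3 excludes, can beat $n^{3/5}$. We also do not know whether the exponents $4/7$ and $6/11$ for arbitrary thresholds are tight.

## References

[1] J. Dong, J. Wang, and L. F. Yang, "Provably correct SGD-based exploration for generalized stochastic bandit problem," in *SmartNets*, 2024.

[2] S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári, "Parametric bandits: The generalized linear case," in *NeurIPS*, 2010.

[3] K.-S. Jun, A. Bhargava, R. Nowak, and R. Willett, "Scalable generalized linear bandits: Online computation and hashing," in *NeurIPS*, 2017.

[4] Q. Ding, C.-J. Hsieh, and J. Sharpnack, "An efficient algorithm for generalized linear bandit: Online stochastic gradient descent and Thompson sampling," in *AISTATS*, 2021.

[5] Y. Han, Z. Liang, Y. Wang, and J. Zhang, "Generalized linear bandits with local differential privacy," in *NeurIPS*, 2021.

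[6] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n)," in *NeurIPS*, 2013.

[7] F. Bach, "Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression," *JMLR*, vol. 15, 2014.

[8] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Annals of Statistics*, vol. 48, 2020.

[9] D. Belomestny, A. Naumov, and S. Samsonov, "Lower bounds on inference complexity for Polyak-Ruppert averaged stochastic gradient descent," arXiv:2611.01155, 2026.

[10] Q. Chen, S. Ding, and C. Fang, "Accelerating single-pass SGD for generalized linear prediction," arXiv:2603.01951, 2026.

[11] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, "Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process," in *COLT*, 2020.

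[12] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *ICLR*, 2022.

[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[14] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, 1992.

[15] M. D. Reid and R. C. Williamson, "Composite binary losses," *JMLR*, vol. 11, 2010.

[16] J. Friedman, T. Hastie, and R. Tibshirani, "Additive logistic regression: A statistical view of boosting," *Annals of Statistics*, vol. 28, 2000.

[17] T. R. Scavo and J. B. Thoo, "On the geometry of Halley's method," *American Mathematical Monthly*, vol. 102, 1995.

[18] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[19] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

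[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, 1994.
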